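# Held-Out Ties Certify Embedding-Based Estimates of Peer Influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Node embeddings are used to adjust peer effect estimates for latent homophily, but nothing guarantees that a given embedding has done its job. We ask whether the data can supply the guarantee. In the nonparametric model of Cristali and Veitch, they can. We train any embedding on half of the ties and use the other half to bound the confounding that remains. This gives finite-sample confidence sets that are valid for every embedding and short when the embedding is adequate. We also determine how short such sets can be. With $n$ nodes and degrees of order $d$, the optimal length is $(d^2/n)^{1/4}$, even if the embedding happens to be perfect. If the tie kernel is positive semidefinite and outcomes are linear in the number of treated friends, it is the parametric $\sqrt{d/n}$. We find the exact interpolation between these rates as heterophily grows. In block models, the optimal lengths are reached by embeddings that are merely correlated with the blocks, even at bounded degree.

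## 1 Introduction

We want to know whether an estimate of peer influence has really been cleared of homophily.

**Example.** A health agency regresses each person's vaccination status in December on their friends' status in January. It controls for an embedding of the friendship network and finds an effect. A skeptic replies that the embedding may have missed a trait that drives both friendship and vaccination. The agency then runs a placebo analysis. It replaces the outcome by the person's own January status, which their friends' January status did not cause, and finds nothing. Should the skeptic be satisfied?

In most observational studies the answer is no. A placebo can expose confounding, but passing one puts no limit on the confounding of a different outcome.

Cristali and Veitch [CV22] formalize peer effects nonparametrically and estimate them by adjusting for a learned embedding. They point out that nothing ensures a particular embedding is adequate, and they leave confidence intervals open. One of their experiments (their Section 6.2) is essentially the agency's placebo: treatments are copied into outcomes, so the true effect is zero. They use it as a simulation benchmark. It needs no knowledge of the confounders, however, so it can also be run on real data.

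This paper asks whether a check of that kind can *certify* the analysis of the real outcome. The answer has three parts.

1. The placebo above is insufficient in general. A second placebo, which compares *two friends of the same person*, bounds the bias for every outcome function (Theorems 1 and 2).

2. If ties are homophilous and the effect is linear, comparisons across single ties suffice, and they give confidence sets of parametric length (Theorem 3 and Corollary 4).

3. The resulting lengths are optimal (Theorem 5). They are as follows.

| Outcomes | Ties | Optimal length |
|---|---|---|
| arbitrary | arbitrary | $(d^2/n)^{1/4}$ |
| linear in treated friends | heterophily at most $\theta$ | $\sqrt{d/n}+\min\{\theta,(d^2/n)^{1/4}\}$ |
| linear in treated friends | homophilous | $\sqrt{d/n}$ |

## 2 Setup

There are $n\ge4$ people, with latent attributes $C_i$, binary treatments $T_i$, outcomes $Y_i$, and a symmetric adjacency matrix $A$ with zero diagonal. The model of [CV22] is

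$$
\begin{aligned}
C_i&\leftarrow f_C[\varepsilon_{C_i}], & A_{ij}&\leftarrow f_A[\{C_l\}_l,\varepsilon_{ij}],\\
T_i&\leftarrow f_T[C_i,\varepsilon_{T_i}], & Y_i&\leftarrow f_Y[N_i,C_i,\varepsilon_{Y_i}],
\end{aligned}\tag{2.1}
$$

with independent noise variables. Here $N_i=(N_i^1,N_i^0)$ counts the treated and untreated friends of $i$. It determines every symmetric summary of their treatments. Write $\deg_i=N_i^1+N_i^0$.

Unless stated otherwise, we condition on all node-level variables. Then $T$ is fixed, $Y_i=y_i(N_i)$ for fixed unknown functions $y_i$, and ties are independent with unknown probabilities $P_{ij}$, where $P_{ii}=0$.

**Assumption 1.** For a known $d\in[1,\sqrt n]$, we have $\sum_jP_{ij}\le d$ and $P_{ij}\le n^{-1/2}$ for all $i,j$.

Put $\kappa=d^2/n$. When expected degrees are of order $d$, this is the order of the probability that two random people share a friend. The condition $\kappa\to0$ is then the sparsity condition in Theorem 1 of [CV22].

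**Assumption 2.** There are numbers $M_i$ with $n^{-1}\sum_iM_i^4\le1$ such that one of the following holds.

- **(NP)** $|y_i(\cdot)|\le M_i$, and $y_i$ is otherwise arbitrary.
- **(L)** $Y_i=\beta V_i+R_i$, where $V_i$ is a known function of $N_i$ and $R_i$ is a node-level variable with $|R_i|\le M_i$.

The moment bound fixes the outcome scale. In (L), $R_i$ may depend on $C_i$ in any way. Up to scale, the simulations of [CV22] are of this form.

For $x,y\in\mathbb R^n$, write $\langle x,y\rangle=x^\top y/n$ and $\|x\|^2=\langle x,x\rangle$. We use $|\cdot|$ for the unnormalized Euclidean or Frobenius norm.

## 3 Formalizing certification

Under (L) the target is $\beta$. Under (NP) we consider two targets. Let $Y_i^{j,t}$ be the outcome of $i$ if $j$ were a friend with treatment $t$, all else unchanged. For a fixed $t^*\in\{0,1\}^n$, let $N_i(t^*)$ be the counts under treatment vector $t^*$. Define

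$$
\tau=\frac1n\sum_{i,j}A_{ij}\big(Y_i^{j,1}-Y_i^{j,0}\big),\qquad
\psi_{t^*}=\frac1n\sum_i y_i(N_i(t^*)).
$$

The first is the realized version of the average indirect effect of [HLW22]. The second, averaged over outcome noise, is the full-information estimand of [CV22]. If outcomes are linear in the number or fraction of treated friends, then $\tau=\psi_{\mathbf 1}-\psi_{\mathbf 0}$.

**Definition 1.** *A confidence set is* honest *if it covers its target with probability at least $1-\alpha$ for every configuration of node-level variables that satisfies the stated assumptions. It may use node covariates, but must cover whatever they are.*

A short honest set is a certificate: it is convincing to someone who places no trust in the embedding.

The agency's placebo does not provide one by itself. Let $C_i=(a_i,b_i)$ be uniform on $\{\pm1\}^2$, and set

$$
P_{ij}=\frac d{2n}\Big(1+\frac{a_ib_j+a_jb_i}2\Big),\qquad
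\mathbb P(T_i=1\mid C_i)=\frac12+\frac{a_i}4,\qquad Y_i=b_i .
$$

Given $C_i$, another person is a treated friend with probability $\frac d{2n}(\frac12+\frac{b_i}8)$ and an untreated friend with probability $\frac d{2n}(\frac12-\frac{b_i}8)$. So $T_i$ is independent of $N_i$, and the empty embedding passes the placebo exactly. Yet $Y_i$ is associated with $N_i$, although there is no influence.

In this example some opposites attract. We measure that feature as follows.

**Definition 2.** *The network has* heterophily at most $\theta$ *if $P\succeq-(\theta+n^{-1/2})I$. It is* homophilous *if this holds with $\theta=0$.*

The term $n^{-1/2}$ accounts for the zero diagonal. A network is homophilous whenever $P_{ij}=W(C_i,C_j)$ for a positive semidefinite kernel $W\le n^{-1/2}$. This includes random dot product graphs and Gaussian-kernel latent position models of any dimension.

## 4 Certificates for arbitrary networks

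Flip a fair coin for each tie, writing $A=H+B$ with a training graph $H$ and a held-out graph $B$. An **embedding** is any collection $\lambda_1,\dots,\lambda_n\in\mathbb R^k$ computed from $H$, node-level variables such as $T$, and independent randomness. We scale it so that $|\lambda_i|\le1$, require $k+1\le\sqrt n$, and write $\Lambda$ for the matrix with rows $\lambda_i$. The embedding may not use $Y$, which depends on $B$. The coefficients $\gamma$ below may use all the data.

The one-friend and two-friend statistics are

$$
[x,y]=\frac2n\sum_{i,j}B_{ij}x_iy_j,\qquad
U(x)=\frac1n\sum_i\sum_{j\ne l}B_{ij}B_{il}x_jx_l .
$$

For $\gamma=(\gamma_0,\gamma_1)\in\mathbb R^{2k}$ and $t\in\{0,1\}$, define

$$
w_j=\gamma_{T_j}^\top\lambda_j,\qquad r_j^t=1\{T_j=t\}\,w_j-1,\qquad
\hat\tau(\gamma)=[Y,\,r^1-r^0].
$$

The weight $w_j$ plays the role of an inverse propensity score. Weights from any other learner are covered by making them a coordinate of $\lambda_j$.

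**Theorem 1** (A certificate for every outcome function). *Under Assumption 1 and (NP), for every embedding, with probability at least $1-\alpha$,*

$$
|\hat\tau(\gamma)-\tau|\le \operatorname{rad}(\gamma):=3\sum_{t=0}^1\sqrt{U(r^t)_+}+\frac{50}\alpha(1+|\gamma|)\,\kappa^{1/4}
\quad\text{for all }\gamma .
$$

*Moreover, there is a random variable $\Xi$ with $\mathbb E\,\Xi=O(1/\alpha)$ such that*

$$
\operatorname{rad}(\gamma)\le2\sum_{t=0}^1\|Pr^t\|+(1+|\gamma|)\,\kappa^{1/4}\,\Xi\quad\text{for all }\gamma.
$$

*Proof sketch.* Up to small errors, the bias is a sum of terms $\langle g,Pr^t\rangle$, where $g$ depends on the unknown outcome functions and $\|g\|\le1$. The vector $Pr^t$ cannot be estimated at bounded degree, but its norm can. Two friends of $i$ act as independent measurements of $(Pr^t)_i$, so $U(r^t)$ estimates $\|Pr^t\|^2/4$. See Appendix A. □

Because the bound is simultaneous, the analyst may choose $\gamma$ to minimize $\operatorname{rad}(\gamma)$. Under (L), applying the theorem to the outcome $R$, whose peer effect is zero, gives the honest set

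$$
\mathcal I_{\rm two}=\{b:\ |[Y-bV,\,r^1-r^0]|\le\operatorname{rad}(\gamma)\text{ for all }\gamma\}.
$$

At bounded degree, the same statistic certifies $\psi_{t^*}$. Let $O_i$ indicate that $i$ has no training tie, and put

$$
\hat\psi(\gamma)=\frac1n\sum_iO_iY_i\prod_{j:B_{ij}=1}2w_j,\qquad
r^t_{*j}=1\{T_j=t\}w_j-1\{t_j^*=t\}.
$$

**Theorem 2** (Interventions on the whole population). *Under Assumption 1 and (NP), for each $\Gamma$ there is a constant $c_{d,\Gamma}$ such that, for every embedding and every $t^*$, with probability at least $1-\alpha$,*

$$
|\hat\psi(\gamma)-\psi_{t^*}|\le c_{d,\Gamma}\Big(\sum_{t=0}^1\sqrt{U(r_*^t)_+}+\frac{n^{-1/4}}\alpha\Big)\quad\text{for all }|\gamma|\le\Gamma .
$$

The proof is in Appendix B.

## 5 Certificates under homophily

In a homophilous network, no node-level variable can be appreciably negatively autocorrelated across ties. Under (L), $Y-\beta V$ is a node-level variable. The same constraint applies to its linear combinations with $T$ and the embedding. This suggests a three-step procedure.

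**Step 1.** Split the ties and train the embedding on $H$.

**Step 2.** For a candidate effect $b$, form $z_i(b)=(Y_i-bV_i,\,T_i,\,\lambda_i)$ and

$$S(b)=\frac2n\sum_{i,j}B_{ij}\,z_i(b)z_j(b)^\top .$$

**Step 3.** With $\omega=3\theta+\frac{24}\alpha\sqrt{d/n}$, report

$$\mathcal I_{\rm one}=\{b:\ S(b)+\omega I\succeq0\}.$$

To describe the size of this set, take any $\gamma_T,\gamma_Y,\gamma_V\in\mathbb R^k$ of norm at most $\Gamma$. Define the residuals

$$r=T-\Lambda\gamma_T,\qquad s=R-\Lambda\gamma_Y,\qquad v=V-\Lambda\gamma_V,$$

and the quantities

$$
\begin{aligned}
I_T&=[r,r]+\omega(1+|\gamma_T|^2), & F&=\big|[v,r]+\omega\gamma_V^\top\gamma_T\big|,\\
I_Y&=[s,s]+\omega(1+|\gamma_Y|^2), & L&=\max\{|[v,s]|,|[v,v]|\}+\omega\Gamma^2 .
\end{aligned}
$$

Here $I_T$ is a held-out version of the agency's placebo: it compares a person's residual treatment with their friends'. The quantity $I_Y$ is its analogue for outcomes, and $F$ measures the variation in exposure that survives adjustment.

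**Theorem 3** (The one-friend certificate). *Suppose Assumption 1 and (L) hold, with heterophily at most $\theta$. For every embedding:*

(i) *$\mathbb P(\beta\in\mathcal I_{\rm one})\ge1-\alpha$.*

(ii) *If $\beta\in\mathcal I_{\rm one}$, $F>0$ and $4I_TL\le F^2$, then every $b\in\mathcal I_{\rm one}$ satisfies*

$$
|b-\beta|\le\frac{3\sqrt{I_TI_Y}}F+\frac{8I_TL}{F^2}.
$$

The proof is in Appendix C. Both terms vanish with $I_T$, which is the sense in which homophily justifies the agency's reasoning.

### 5.1 A weak embedding is enough

Coverage never depends on the embedding. We now show that short sets need much less than consistent recovery of the attributes. Probabilities in the next result are unconditional.

**Corollary 4** (Attainable lengths). *Suppose Assumption 2 holds with probability tending to one, $1\le d=o(\sqrt n)$, and:*

(i) *$C_i$ includes a block label $a_i\in\{1,\dots,J\}$, and $P_{ij}=(d/n)W_{a_ia_j}$. The block probabilities are fixed and positive, and $W$ is a fixed matrix with entries in $(0,1]$.*

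(ii) *The probabilities $p_a=\mathbb P(T_i=1\mid a_i=a)$ are fixed and lie in $(0,1)$.*

(iii) *The embedding is computed from $H$ alone. With probability tending to one, the $J\times k$ matrix with rows $n^{-1}\sum_{j:a_j=a}\lambda_j$ has $J$-th singular value at least a positive constant.*

*Under (NP), $\inf_\gamma\operatorname{rad}(\gamma)=O_P(\kappa^{1/4})$. For fixed $d$ and large enough fixed $\Gamma$, the smallest radius in Theorem 2 is $O_P(n^{-1/4})$.*

*Under (L), let $V_i$ be $N_i^1/d$ or the fraction of treated friends (zero for isolated nodes). Then $\mathcal I_{\rm two}$ has diameter $O_P(\kappa^{1/4})$. If $\theta\to0$, then on the event that it covers $\beta$, the set $\mathcal I_{\rm one}$ has diameter $O_P(\theta+\sqrt{d/n})$.*

The proof is in Appendix D. With two blocks, condition (iii) holds for a constant together with any labelling that is correlated with the truth. Such labellings can be computed in the symmetric two-block model at bounded degree, whenever $H$ is above the Kesten–Stigum threshold [Mas14; MNS18]. Under homophily we then obtain an honest set of length $O(n^{-1/2})$, although a constant fraction of the labels is wrong.

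## 6 Optimality

The next result shows that these lengths cannot be improved. It holds at each model in a broad family, including models with no confounding at all.

**Theorem 5** (No honest set is shorter). *Fix $\alpha<1/3$, $\sigma\in(0,1/4]$ and $c_0,\eta>0$. Consider any sequence of models (2.1), with $1\le d\le\sqrt n$, such that:*

(i) *$P_{ij}=W(C_i,C_j)$, where $W\le d/(2n)$ and $n\,\mathbb EW(C_1,C_2)\ge c_0d$;*

(ii) *$\eta\le\mathbb P(T_i=1\mid C_i)\le1-\eta$;*

(iii) *$Y_i=\mu(C_i,N_i)+\sigma\varepsilon_i$, with standard normal noise.*

*There is $c>0$ such that, for large $n$, each statement below holds with probability at least $1-3\alpha$ under this model, even if the $C_i$ are supplied as covariates.*

(a) *If $|\mu|\le1/4$, any set that is honest for $\tau$, or for $\psi_{\mathbf 1}-\psi_{\mathbf 0}$, under Assumption 1 and (NP) has diameter at least $c\kappa^{1/4}$.*

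(b) *Suppose $W$ is positive semidefinite and $\mu=\beta V_i+h(C_i)$, with $V_i=N_i^1/d$ and $|h|\le1/4$. Any set that is honest for $\beta$ under Assumption 1, (L) and heterophily at most $\theta$ has diameter at least*

$$c\big(\sqrt{d/n}+\min\{\theta,\kappa^{1/4}\}\big).$$

*Proof sketch.* We add a faint preference for ties between people with high outcome noise and people inclined toward treatment. We then lower the true peer effect by exactly the amount that hides this preference. The association across single ties cancels, and what remains is visible only at second order. See Appendix E. □

The alternatives in the proof are themselves graphon models with i.i.d. attributes and propensities in $[\eta/3,1-\eta/3]$. So the bound does not rest on a failure of positivity or on conditional coverage.

Corollary 4 and Theorem 5 together give the table in Section 1. In particular, under Assumption 1, shrinking nonparametric certificates are possible exactly when $\kappa\to0$.

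## 7 Related work

**Adjustment for latent traits.** McFowland and Shalizi [MS23], Nath et al. [NWP22], and Hayes and Levin [HL26] justify adjustment by recovering latent positions in a specified network model as degrees grow. Johnsson and Moon [JM21] and Auerbach [Aue22] use nonparametric network controls, also with growing degrees. Egami and Tchetgen Tchetgen [ETT24] use two negative controls under bridge and completeness conditions. Jochmans [Joc23] builds instruments from restrictions on the dependence between ties. To our knowledge, ours are the first confidence sets for peer effects that hold for every embedding and every sparse kernel, and the first matching bounds on their length.

**Bounds and diagnostics.** Shalizi and Thomas [ST11] proposed looking for observable bounds on contagion. Ver Steeg and Galstyan [VG13] obtain bounds from sequences of actions. VanderWeele [Van11] and Clark [Cla26] obtain them from sensitivity parameters chosen by the analyst, without a model for tie formation. We assume conditionally independent ties, and in return the strength of confounding is estimated. The product $\sqrt{I_TI_Y}$ resembles the omitted-variable bound of [Che+22], with versions of Moran's statistic [Mor50] in place of unidentified factors. The two-friend statistic is close in spirit to the model checks for multiple causes in [WB19].

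**Borrowed tools.** Edge splitting appears in [AS15; AWK25]. The weighted estimator is related to the balancing estimator of Li and Wager [LW22] for randomized experiments. The sets for $\beta$ invert tests in the manner of [AR49]. Fourth-root radii arising from the estimation of a squared norm are familiar from honest confidence balls [Li89; RV06].

## 8 Discussion

In the model of [CV22], the adequacy of an embedding can be verified from data. We have shown that:

1. a two-friend placebo bounds the bias for all outcome functions;
2. under homophily and a linear effect, a one-friend check achieves the parametric rate;
3. the cost of allowing heterophily up to $\theta$ is of order $\min\{\theta,\kappa^{1/4}\}$.

These conclusions rely on the structure of (2.1). Ties must be independent given attributes and must not cause treatments, and friends' attributes must have no direct effect on outcomes. The certificates do not test those restrictions. Our constants are conservative and we have not evaluated the sets empirically, so practical use would call for sharper calibration. The optimal length under homophily with unrestricted outcomes remains open.

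## A Proof of Theorem 1

Write $\mathbb E_H$ for expectation given $H$ and the embedding. Under this conditioning the $B_{ij}$, $i<j$, are independent Bernoulli variables with means

$$Q_{ij}=(1-H_{ij})\frac{P_{ij}}{2-P_{ij}}\le P_{ij}.$$

Put $\xi=B-Q$ and $\Delta=Q-P/2$, so that

$$\Delta_{ij}=-\Big(H_{ij}-\frac{P_{ij}}2\Big)\frac{P_{ij}}{2-P_{ij}} .$$

For $i<j$ these entries are independent and centered. They are bounded by $n^{-1/2}$ and have variances at most $P_{ij}/(2n)$. Since $\sum_j|\Delta_{ij}|\le n^{-1/2}(\sum_jH_{ij}+d/2)$,

$$
\mathbb E\sup_{x\in[-1,1]^n}\|\Delta x\|\le2\sqrt\kappa .\tag{A.1}
$$

**Lemma 6.** *Attach independent random variables to the pairs $\{i,j\}$. Let $X_i$ be a vector-valued function of those whose pair contains $i$. Then*

$$\mathbb E\Big|\sum_i(X_i-\mathbb EX_i)\Big|^2\le2\sum_i\mathbb E|X_i|^2.$$

*Proof.* Take the Hoeffding decomposition of each $X_i-\mathbb EX_i$, indexed by nonempty sets of pairs. Components with different index sets are orthogonal, and each index set occurs for at most two values of $i$. □

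**Lemma 7.** *Let $Z$ be an $n\times m$ matrix, fixed under $\mathbb E_H$, with $m\le\sqrt n$ and rows satisfying $|z_j|^2\le2$. There is $\zeta\ge0$ with $\mathbb E_H\zeta\le18\sqrt\kappa$ such that, for all $a\in\mathbb R^m$ and $r=Za$,*

$$\big|U(r)-\|Qr\|^2\big|\le\tfrac12\|Qr\|^2+|a|^2\zeta .$$

*Proof.* Substituting $B=Q+\xi$ gives

$$U(r)=\|Qr\|^2+2\langle Qr,\xi r\rangle+a^\top(G_1-G_2)a,$$

where

$$
G_1=\frac1n\sum_i\sum_{j\ne l}\xi_{ij}\xi_{il}z_jz_l^\top,\qquad
G_2=\frac1n\sum_{i,j}(2Q_{ij}B_{ij}-Q_{ij}^2)z_jz_j^\top .
$$

The $i$-th inner sum in $G_1$ is centered, with second moment at most $16\sum_{j<l}Q_{ij}Q_{il}\le8d^2$. Lemma 6 gives $\mathbb E_H|G_1|\le4\sqrt\kappa$. Directly, $\mathbb E_H|G_2|\le\frac6n\sum_{i,j}Q_{ij}^2\le6\sqrt\kappa$.

Let $\Pi$ project onto the column space of $QZ$. Then

$$2|\langle Qr,\xi r\rangle|\le\tfrac12\|Qr\|^2+2|a|^2|\Pi\xi Z|^2/n .$$

For a unit vector $f$, we have $\mathbb E_H|f^\top\xi Z|^2\le2\sum_{i,j}Q_{ij}f_i^2|z_j|^2\le4d$. Hence $\mathbb E_H|\Pi\xi Z|^2\le4md$. Take $\zeta=|G_1|+|G_2|+2|\Pi\xi Z|^2/n$. □

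We now prove the theorem. Let

$$\tau_B=\frac2n\sum_{i,j}B_{ij}(Y_i^{j,1}-Y_i^{j,0}).$$

Given $A$, the difference $\tau_B-\tau$ is a sum of independent centered terms, with variance at most $8n^{-2}\sum_iM_i^2\deg_i$. So $\mathbb E|\tau_B-\tau|\le\sqrt{8\kappa}$.

Put $z_j^t=(1\{T_j=t\}\lambda_j,-1)$ and $a_t=(\gamma_t,1)$. Then $r_j^t=a_t^\top z_j^t$ and $|a_t|\le K:=1+|\gamma|$. Since $Y_i=Y_i^{j,T_j}$ when $B_{ij}=1$,

$$
\hat\tau(\gamma)-\tau_B=2(a_1^\top X^1-a_0^\top X^0),\qquad
X^t=\frac1n\sum_{i,j}B_{ij}Y_i^{j,t}z_j^t .
$$

The $i$-th row sum in $X^t$ has second moment at most $2M_i^2(d^2+d)\le 4M_i^2d^2$. By Lemma 6,

$$\mathbb E_H|X^t-\mathbb E_HX^t|\le\sqrt{8\kappa}.$$

Let $N_i\oplus t$ denote $N_i$ with one extra friend of treatment $t$, and set $g_i^t=\mathbb E_H\,y_i(N_i\oplus t)$. Then $\|g^t\|\le1$. The variable $Y_i^{j,t}$ does not depend on $B_{ij}$. When $H_{ij}=0$, it equals $y_i(N_i\oplus t)$ unless $B_{ij}=1$. Therefore

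$$
\big|\mathbb E_H[B_{ij}Y_i^{j,t}]-Q_{ij}g_i^t\big|\le2M_iQ_{ij}^2 .\tag{A.2}
$$

Summing gives $|a_t^\top\mathbb E_HX^t-\langle g^t,Qr^t\rangle|\le K\sqrt{8\kappa}$. Combining these bounds,

$$
|\hat\tau(\gamma)-\tau|\le2\sum_t\|Qr^t\|+K\,\Xi_0\quad\text{for all }\gamma,\qquad
\mathbb E\,\Xi_0\le9\sqrt{8\kappa}.
$$

Lemma 7 gives $\|Qr^t\|\le\sqrt{2U(r^t)_+}+K\sqrt{2\zeta_t}$, with $\mathbb E\sqrt{2\zeta_t}\le6\kappa^{1/4}$. Since $\kappa\le1$, $2\sqrt2<3$ and $9\sqrt8+24<50$, Markov's inequality proves the first claim.

In the other direction, Lemma 7 gives

$$\sqrt{U(r^t)_+}\le\sqrt{3/2}\,\big(\tfrac12\|Pr^t\|+\|\Delta r^t\|\big)+K\sqrt{\zeta_t}.\tag{A.3}$$

Since $|r_j^t|\le K$, the second claim follows from (A.1). □

## B Proof of Theorem 2

Constants in this appendix depend only on $d$ and $\Gamma$. Define

$$\psi_B=\frac1n\sum_iO_i\,2^{\deg_i}\,y_i(N_i(t^*)).$$

Its mean given $A$ is $\psi_{t^*}$. Apply Lemma 6 to the coin flips given $A$, and then to $B$ given $H$. The degrees have bounded exponential moments, so both $\psi_B-\psi_{t^*}$ and $\psi_B-\mathbb E_H\psi_B$ are $O(n^{-1/2})$ in $L^1$.

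Next write $w_j=\gamma^\top\tilde z_j$, where $\tilde z_j=((1-T_j)\lambda_j,T_j\lambda_j)$ has norm at most one. A product of $m$ weights is the inner product of $\gamma^{\otimes m}$ with a tensor of norm at most one. A node has exactly $m$ held-out ties with conditional probability at most $d^m/m!$. Applying Lemma 6 to these tensors, separately for each $m$, gives

$$
\mathbb E_H\sup_{|\gamma|\le\Gamma}|\hat\psi(\gamma)-\mathbb E_H\hat\psi(\gamma)|
\le\sum_{m\ge0}(2\Gamma)^m\sqrt{\frac{2d^m}{n\,m!}}=O(n^{-1/2}).
$$

It remains to compare conditional means. Fix $i$ with $O_i=1$, introduce formal variables $\mathsf s_0,\mathsf s_1$, and put

$$f_j=Q_{ij}(2w_j\mathsf s_{T_j}-1),\qquad f_j'=Q_{ij}(2\mathsf s_{t_j^*}-1).$$

The conditional mean of the $i$-th summand of $\hat\psi$ is obtained from $\prod_j(1+f_j)$ by replacing each monomial $\mathsf s_1^a\mathsf s_0^b$ with $y_i(a,b)$. For $\psi_B$, use $\prod_j(1+f'_j)$ instead.

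Let $|\cdot|_1$ be the sum of the absolute coefficients of a power series. This norm is submultiplicative, so telescoping gives

$$
\Big|\prod_j(1+f_j)-e^{\sum_jf_j}\Big|_1\le e^{\sum_j|f_j|_1}\sum_j|f_j|_1^2=O(n^{-1/2}),
$$

and likewise for $f'$. The exponential is Lipschitz on bounded sets in this norm, and

$$\sum_j(f_j-f'_j)=2\sum_t(Qr_*^t)_i\,\mathsf s_t .$$

Multiplying by $M_i$, averaging, and using Cauchy–Schwarz yields

$$|\mathbb E_H\hat\psi(\gamma)-\mathbb E_H\psi_B|=O\Big(\sum_t\|Qr_*^t\|+n^{-1/2}\Big).$$

Lemma 7, with $z_j=(1\{T_j=t\}\lambda_j,-1\{t_j^*=t\})$, and Markov's inequality finish the proof. □

## C Proof of Theorem 3

**Coverage.** Let $Z$ have rows $z_i=z_i(\beta)=(R_i,T_i,\lambda_i)$. Then $n^{-1}\sum_i|z_i|^2\le3$ and $n^{-1}\sum_i|z_i|^4\le9$. Hence $Z^\top PZ/n\succeq-3(\theta+n^{-1/2})I$. By Markov's inequality it suffices to prove

$$
\mathbb E\,\big\|S(\beta)-Z^\top PZ/n\big\|_{\rm op}\le21\sqrt{d/n}.\tag{C.1}
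$$

The difference equals $\frac2nZ^\top\xi Z+\frac2nZ^\top\Delta Z$. For the first term,

$$
\mathbb E_H\Big|\frac2nZ^\top\xi Z\Big|^2\le\frac8{n^2}\sum_{i,j}Q_{ij}|z_i|^2|z_j|^2\le\frac{72d}n .
$$

The second term needs a uniform bound, because the embedding depends on $\Delta$. For a unit vector $a$, write $Za=a_1R+u$ with $|u_i|\le\sqrt2$. Then

$$|a^\top Z^\top\Delta Za|\le4\sqrt n\,|\Delta R|+|u^\top\Delta u| .$$

The vector $R$ is fixed, so $\mathbb E|\Delta R|^2\le d/2$. Since $\Delta$ has zero diagonal, its quadratic form is affine in each coordinate. Thus

$$|u^\top\Delta u|\le4\max_{x\in\{\pm1\}^n}\Big|\sum_{i<j}x_ix_j\Delta_{ij}\Big| .$$

We use Bernstein's maximal inequality [BLM13, Chapter 2]. If each of $N$ sums has independent centered terms bounded by $b$ and variance at most $\nu$, their maximum has mean at most $\sqrt{2\nu\log N}+\frac b3\log N$. Here $N=2^n$, $b=n^{-1/2}$ and $\nu=d/4$, so the mean is at most $0.82\sqrt{nd}$.

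The three contributions total at most $(\sqrt{72}+8/\sqrt2+6.56)\sqrt{d/n}<21\sqrt{d/n}$. This proves (C.1).

**Length.** Let $b=\beta+\delta\in\mathcal I_{\rm one}$. Apply the positive semidefinite form $S(b)+\omega I$ to

$$a'=(0,1,-\gamma_T),\qquad a_\delta=(1,0,-\gamma_Y+\delta\gamma_V).$$

These coefficients produce the node vectors $r$ and $s-\delta v$. The value of the form at $a'$ is $I_T$. Its value at $a_\delta$ is at most $I_Y+2L|\delta|+L\delta^2$. The cross term is affine in $\delta$, with slope $\pm F$. Cauchy–Schwarz at $b$ and at $\beta$ gives

$$|\delta|F\le\sqrt{I_TI_Y}+\sqrt{I_T(I_Y+2L|\delta|+L\delta^2)} .$$

Squaring and using $4I_TL\le F^2$ gives $\delta^2F^2\le8I_TI_Y+8I_TL|\delta|$, which implies (ii). □

## D Proof of Corollary 4

**Choice of coefficients.** Call a vector *balanced* if it sums to zero on each block. For balanced $x$, only the missing diagonal contributes to $Px$, so $\|Px\|\le(d/n)\|x\|$.

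Given the labels and the embedding, the $T_j$ are independent with means $p_{a_j}$. Hence, for each block,

$$
\Big|\frac1n\sum_{j:a_j=a}(T_j-p_a)\lambda_j\Big|=O_P(n^{-1/2}).\tag{D.1}
$$

So condition (iii) also holds, with a smaller constant, when the sums are restricted to either treatment group. With probability tending to one, we can therefore choose bounded $\gamma$ that balance $r^0,r^1$, or that balance $r_*^0,r_*^1$. These choices do not depend on $B$. Theorem 1 and (A.3), which applies equally to $r_*^t$, prove the claims under (NP).

Under (L), let $d_i=\sum_jP_{ij}\asymp d$. Put $\bar V_i=(PT)_i/d$ for the scaled count and $\bar V_i=(PT)_i/d_i$ for the fraction. Let $\tilde V=V-\bar V$. Choose bounded $\gamma_T,\gamma_Y,\gamma_V$, again not depending on $B$, that balance $r$, $s$ and $\bar v=\bar V-\Lambda\gamma_V$.

The bound (C.1) also holds with the column $T$ replaced by $\bar V$. It follows that

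$$[r,r],\quad[s,s],\quad[\bar v,s],\quad[\bar v,\bar v],\quad[\Lambda\gamma_V,r]$$

are all $O_P(\sqrt{d/n})$. In particular, $I_T$ and $I_Y$ are $O_P(\omega)$.

**Bounding $L$.** We first show that

$$\mathbb E[(d+\deg_i)\tilde V_i^2]=O(1).\tag{D.2}$$

For the scaled count, use Cauchy–Schwarz and $\mathbb E\tilde V_i^4=O(d^{-2})$. For the fraction, $\deg_i\tilde V_i=\sum_jA_{ij}(T_j-\bar V_i)$ is centered with variance at most $d$. This handles the event $\deg_i\ge d_i/2$. Its complement has probability at most $4/d_i$, and there the integrand is at most $2d$.

For $x\in\{s,\bar v\}$, we have $\mathbb E_H\|Bx\|^2\le\|Qx\|^2+d\|x\|^2$ and $\|Qx\|\le(d/n+|\Delta|)\|x\|$. Since $\mathbb E|\Delta|^2\le d/2$, we get $\|Bx\|=O_P(\sqrt d)$. By (D.2),

$$
|[\tilde V,x]|\le2\|\tilde V\|\,\|Bx\|=O_P(1),\qquad
|[\tilde V,\tilde V]|\le\frac2n\sum_i\deg_i\tilde V_i^2=O_P(1).
$$

As $v=\bar v+\tilde V$, we conclude that $L=O_P(1)$.

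**Bounding $F$.** Let $x$ be $r$ or $r^1-r^0$. It is balanced and has bounded entries. Define $g^t$ as in Appendix A with $V$ in place of $Y$, and let $\ell=g^1-g^0$. Then $\ell_i=1/d$ for the scaled count, and $\ell_i=\mathbb E_H(1+\deg_i)^{-1}$ for the fraction.

One tie changes $V_i$ by at most one, so (A.2) holds with right side $Q_{ij}^2$. Also $\mathbb E[V_i^2\deg_i^2]=O(d^2)$. Writing $Tx$ for the entrywise product, Lemma 6 and (A.1) give

$$
[V,x]=2\langle g^0,Qx\rangle+2\langle\ell,Q(Tx)\rangle+O_P(\sqrt\kappa)
=\langle\ell,P(Tx)\rangle+o_P(1).
$$

Let $\pi_a$ be the probability of block $a$. For $x=r$, balance and (D.1) give

$$\frac1n\sum_{j:a_j=a}T_jr_j=\frac1n\sum_{j:a_j=a}(T_j-p_a)r_j\to\pi_ap_a(1-p_a)$$

in probability. For $x=r^1-r^0$, we have $Tx=r^1+\mathbf 1$, so the corresponding limit is $\pi_a$.

In either case, with probability tending to one, every entry of $P(Tx)$ is at least a positive constant times $d$. By Jensen's inequality, $n^{-1}\sum_i\ell_i\ge1/(3d)$ with probability tending to one. Thus $[V,x]$ is bounded away from zero.

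The diameter of $\mathcal I_{\rm two}$ is at most $2\operatorname{rad}(\gamma)/|[V,r^1-r^0]|=O_P(\kappa^{1/4})$. If $\theta\to0$, then $F=|[V,r]|+o_P(1)$, and Theorem 3(ii) gives the claim for $\mathcal I_{\rm one}$. □

## E Proof of Theorem 5

Probabilities here are unconditional. Let $0<\rho\le c_1\kappa^{1/4}/d$, where $c_1$ is a small constant. Then

$$nd^2\rho^4\le c_1^4,\qquad d\rho\le c_1.$$

**The alternative.** Let $\tilde T_i$ equal $T_i$, flipped independently with probability $1/4$. Put $S_i=2\tilde T_i-\frac12$, so that $\mathbb E[S_i\mid C_i,T_i]=T_i$. Define

$$
u_i=\varepsilon_i1\{|\varepsilon_i|\le1/(6\rho)\},\qquad
m(c)=(n-1)\,\mathbb E[W(c,C_1)T_1],\qquad D_i=N_i^1-m(C_i).
$$

The alternative model has attributes $(C_i,S_i,\varepsilon_i)$, and

$$
P'_{ij}=P_{ij}\{1+\rho(u_iS_j+u_jS_i)\},\qquad
Y_i=\mu(C_i,N_i)+\sigma\varepsilon_i-\sigma\rho D_i .\tag{E.1}
$$

Drawing $T_i$ from its conditional law given these attributes puts the model in the form (2.1). Conditioning on $S_i$ changes the treatment odds by a factor of at most three. Also $P_{ij}/2\le P'_{ij}\le d/n$, so Assumption 1 holds.

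To compare the laws of $(C,T,A,Y)$, replace $Y_i$ by the equivalent observation

$$e_i=\frac{Y_i-\mu(C_i,N_i)}\sigma+\rho D_i .$$

Consider three laws of $(C,T,A,e)$:

- $\mathbb P_0$ is the original law. Ties follow $P$, and given $(C,T,A)$ the $e_i$ are independent $N(\rho D_i,1)$.
- $\mathbb P_2$ is the alternative. Here $e=\varepsilon$, and ties follow $P'$ with $S$ unobserved.
- $\mathbb P_1$ is $\mathbb P_2$ with $S$ replaced by $T$.

**Comparing $\mathbb P_1$ with $\mathbb P_0$.** Put $k_{ij}=\rho(u_iT_j+u_jT_i)\in[-\frac13,\frac13]$. Writing $\operatorname{kl}$ for the Bernoulli divergence,

$$
\operatorname{KL}(\mathbb P_1\|\mathbb P_0)=\sum_{i<j}\mathbb E_1\operatorname{kl}\big(P_{ij}(1+k_{ij})\,\|\,P_{ij}\big)
-\rho\sum_i\mathbb E_1[\varepsilon_iD_i]+\frac{\rho^2}2\sum_i\mathbb E_1D_i^2 .\tag{E.2}
$$

Let $\Psi=n\,\mathbb Em(C_1)\le nd$ and $\nu=\mathbb Eu_1^2=\mathbb E[u_1\varepsilon_1]$. Then $0\le1-\nu\le108\rho^2$.

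For $p\le1/2$ and $|k|\le1/3$, Taylor expansion gives

$$\operatorname{kl}(p(1+k)\,\|\,p)\le p\{k^2/2-k^3/6+O(k^4)\}+2p^2k^2 .$$

The cubic term has mean zero, because $u$ is symmetric and independent of $(C,T)$. So the first sum in (E.2) is at most $\rho^2\nu\Psi/2+O(nd\rho^4+d^2\rho^2)$.

Given $(C_i,T_i,\varepsilon_i)$, the count $N_i^1$ is binomial under $\mathbb P_1$, with mean $m(C_i)(1+\rho u_i)$. Hence

$$\sum_i\mathbb E_1[\varepsilon_iD_i]=\rho\nu\Psi,\qquad\sum_i\mathbb E_1D_i^2\le\Psi+nd^2\rho^2 .$$

The leading terms of (E.2) cancel, leaving

$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12\rho^2\Psi(1-\nu)+O(nd^2\rho^4+d^2\rho^2)=O(c_1^2).$$

**Comparing $\mathbb P_2$ with $\mathbb P_1$.** Condition on $(C,T,\varepsilon)$, which has the same law under both. Restrict to the event $\mathcal E=\{\sum_i\varepsilon_i^2\le2n\}$, whose probability tends to one.

Let $\phi=S-T$, and let $\phi'$ be a conditionally independent copy. Their coordinates are independent and centered, and each ranges over an interval of length two. Put $\bar P_{ij}=P_{ij}(1+k_{ij})$ and

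$$q_{ij}=\frac{P_{ij}^2}{\bar P_{ij}(1-\bar P_{ij})}\le3P_{ij},$$

with $q_{ij}=0$ when $P_{ij}=0$. The conditional $\chi^2$ divergence satisfies

$$
1+\chi^2=\mathbb E\prod_{i<j}\big\{1+\rho^2q_{ij}(u_i\phi_j+u_j\phi_i)(u_i\phi'_j+u_j\phi'_i)\big\}
\le\mathbb E\,e^{\phi^\top G\phi'} .
$$

Here the factors are nonnegative, $G_{ij}=\rho^2q_{ij}u_iu_j$ for $i\ne j$, and $G_{jj}=\rho^2\sum_iq_{ij}u_i^2$. On $\mathcal E$, we have $|G|^2\le18nd^2\rho^4\le18c_1^4$.

By Hoeffding's lemma, replacing first $\phi$ and then $\phi'$ by a standard normal vector can only increase the last expectation. Therefore

$$1+\chi^2\le\det(I-G^2)^{-1/2}\le(1-|G|^2)^{-1/2}.$$

Together with Pinsker's inequality, the two comparisons give

$$\operatorname{TV}(\mathbb P_0,\mathbb P_2)\le O(c_1)+o(1).$$

Choose $c_1\le1/6$ small enough that this is eventually at most $\alpha/2$.

**Part (a).** Take $\rho=c_1\kappa^{1/4}/d$, and truncate $\rho D_i$ to $[-1,1]$ in the outcome function of (E.1). Under the alternative, some degree exceeds $1/\rho$ with probability at most

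$$n(ed\rho)^{1/\rho}\le n2^{-n^{1/4}}\to0.$$

Outside this event, truncation changes neither the data nor the targets. Both models satisfy (NP) with probability tending to one, taking $M_i=\frac12+\frac14|\varepsilon_i|$.

The original target is a function of $(C,T,A)$, because additive noise cancels in both contrasts. The alternative's target is that same function minus $\sigma\rho\,n^{-1}\sum_i\deg_i$. An honest set covers each target under its own model with probability at least $1-\alpha-o(1)$. Under $\mathbb P_0$, it therefore contains both with probability at least $1-\frac52\alpha-o(1)$.

The average degree has variance $O(d^2/n)$, so it exceeds $c_0d/2$ with probability tending to one. The two targets then differ by at least $\sigma c_0c_1\kappa^{1/4}/2$.

**Part (b).** Without truncation, (E.1) has the form (L), with coefficient $\beta-\sigma\rho d$ and the same $M_i$. On $\mathcal E$,

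$$\|P'-P\|_{\rm op}\le\frac{\rho d}n\,|u|\,|S|\le3\rho d .$$

If $\theta>0$, take $\rho=\min\{c_1\kappa^{1/4},\theta/3\}/d$. The alternative then has heterophily at most $\theta$ with probability tending to one. The argument of part (a) gives diameter at least $\sigma\min\{c_1\kappa^{1/4},\theta/3\}$.

Finally, leave the ties unchanged and alter only the outcomes in (E.1), with $\rho=c_1/\sqrt{nd}$. This model is homophilous. Its divergence from the original is

$$\frac{\rho^2}2\sum_i\mathbb ED_i^2\le\frac{\rho^2\Psi}2\le\frac{c_1^2}2,$$

and its coefficient differs by $\sigma c_1\sqrt{d/n}$. Using whichever of the two alternatives has the larger separation proves (b). □
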